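# On the advantage of an arbitrary net over random search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trial functions with $m$ leading variables and a uniformly distributed maximum point are maximized by crude search. For random searching points the scaled error $\eta$ has the limit law $P\{\eta\ge z\}=\exp(-z^m)$. We prove that for large $m$ and $z^m\le c\ln m$, no net of $N\ge 2^m$ points improves this value by more than $\exp(-m^c)$ for all Lipschitz constants at once. This remains true if the constants are known to within a factor $1+m^{-1/7}$. Conversely, we construct a randomized net that, as $N\to\infty$ with $z^m$ fixed, gains at least $\exp(-Cm)$ for every set of positive constants.

*Keywords:* Crude search; Random search; Quasi-random search; Lower bounds; Poisson approximation

## 1. Introduction

The Lipschitz constants of an objective function are seldom known, so a searching net should work for all of them [10]. Sobol' and Bakin [11] compared nets from this point of view by the distribution of a scaled error $\eta$. For random points they obtained the Weibull law. A rectangular lattice does much better when it fits the constants, and much worse when it does not. Quasi-random points had a smaller mean error than random ones in all their experiments, but the difference was slight from $m=4$ leading variables on. Noonan and Zhigljavsky [9] observed a similar effect in higher dimensions.

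One may ask whether another net would keep a substantial advantage. A comparison of volumes gives only $P\{\eta\ge z\}\ge 1-z^m$. Estimates of dispersion [2, 12] show that every large net leaves an empty box of volume at least of order $m/N$, but they concern a single box rather than the probability of failure. We know of no published lower bound that approaches the Weibull law.

In the present paper it is shown that, at a fixed confidence level, the best possible advantage over random search lies between $\exp(-Cm)$ and $\exp(-m^c)$. Thus it is positive, but it decreases faster than every power of $m$.

If the sides of a box are cut independently, the events that given points drop out are positively correlated, by Harris' inequality [5]. However, the volume then fluctuates far more than our accuracy permits. At a fixed volume there are negative correlations of polynomial size. We show that the loss they cause is only a small fraction of the distance from the Poisson law, while convexity gives a gain proportional to the same distance.

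Two borrowed tools are used: the Stein–Chen method with its couplings [1], and symmetrization followed by Markov's inequality for polynomials, as in [8].

## 2. The scaled error

Let $I^n$ be the unit cube and assume that $L_1,\dots,L_m>0$ and $L_{m+1}=\dots=L_n=0$. The trial function $-\max_jL_j|x_j-\xi_j|$, with $\xi$ uniformly distributed in $I^n$, is evaluated on a net $x^{(1)},\dots,x^{(N)}$. The net may be random if it is independent of $\xi$. Following [11], put

$$\eta=\frac1{c_N}\min_{i}\max_jL_j|x^{(i)}_j-\xi_j|,\qquad c_N=\frac12\max\,(L_{j_1}\cdots L_{j_s}/N)^{1/s},\tag{1}$$

where the last maximum is over all nonempty sets of indices.

For fixed constants and large $N$, the event $\eta\ge z$ means that a box of volume $z^m/N$ centred at $\xi$ contains no searching point. Hence independent uniform points give

$$\lim_{N\to\infty}P\{\eta\ge z\}=\exp(-z^m).\tag{2}$$

For equal constants this is Theorem 5 of [11]. If also $m=n$, the rectangular lattice gives $1-z^m$ for $z\le1$.

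## 3. Arbitrary nets

**Theorem 1.** *There are absolute constants $c>0$ and $m_0$ such that for each $m\ge m_0$ there is a finite family $\mathcal L_m$ of sets of constants with the following properties.*

(i) *In each set, $1\le L_j\le1+m^{-1/7}$ for $j\le m$, and at most $m^{1/4}$ of these constants differ from $1$.*

(ii) *For every $n\ge m$, every net of $N\ge2^m$ points in $I^n$ and every $z>0$ with $z^m\le c\ln m$,*

$$\frac1{|\mathcal L_m|}\sum_{L\in\mathcal L_m}P\{\eta\ge z\}\ \ge\ \exp(-z^m)-\exp(-m^c).\tag{3}$$

Theorem 1 will be derived from a statement about random subsets. For integers $J$ and $a\ge14$ put

$$T=J^a,\qquad \varepsilon=T^{-2},\qquad k=T^3,\qquad \delta=2^{-J}.$$

Let a random element $\omega$ determine a finite set $\mathcal X$. Given $\omega$, let $D_1,\dots,D_k$ be independent random subsets of $\mathcal X$, called *cuts*. Write

$$\varepsilon_j(x)=P\{x\in D_j\mid\omega\},\qquad \alpha_j(x,y)=P\{y\in D_j\mid x\in D_j,\ \omega\},\qquad \alpha(x,y)=\min_j\alpha_j(x,y).$$

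Assume that for all $\omega,x,y,j$

$$|\mathcal X|\le e^{2T},\qquad \varepsilon/2\le\varepsilon_j(x)\le2\varepsilon,\qquad \alpha_j(x,y)\le4(\alpha(x,y)+\varepsilon).\tag{4}$$

Let $X$ be the number of points that belong to no cut, and let $\mu=EX$.

**Theorem 2.** *There are absolute constants $a$, $C$, $J_0$ such that, if $J\ge J_0$, $\mu\le\ln J$ and* (4) *holds, then*

$$P\{X=0\}\ge e^{-\mu}-J^C2^{-J}.$$

The proof occupies Sections 4–7.

**Proof of Theorem 1.** Take $J=\lfloor m^{1/(13a)}\rfloor$, so that $T^{13}\le m$ and $T\sim m^{1/13}$. Let $\mathcal L_m$ consist of all sets in which $k$ of the first $m$ constants equal $1/(1-\varepsilon)$ and the other $m-k$ equal $1$. Then (i) holds for large $m$.

We may assume that the net is fixed, that $n=m$, and that $z^m\le\ln J$. The product of the constants is $\rho=(1-\varepsilon)^{-k}\le e^{T+1}$. Since $N\ge2^m$, formula (1) gives $c_N=\frac12(\rho/N)^{1/m}$, and $w=2zc_N\le1$.

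Let $\|\cdot\|$ denote the distance to the nearest integer. Let $\mathcal X$ consist of the searching points with $\|x_i-\xi_i\|<w/2$ for all $i$; repeated points are regarded as distinct. Then $E|\mathcal X|=z^m\rho$. Put

$$A_x=\{i:\ \|x_i-\xi_i\|\ge(1-\varepsilon)w/2\}.$$

Given that $x\in\mathcal X$, the indices belong to $A_x$ independently with probability $\varepsilon$.

Choose at random $k$ disjoint groups of $T^{10}$ indices, and let $\omega$ consist of $\xi$ and these groups. Choose a uniform index $i_j$ in the $j$th group, independently for different $j$. Put $L_{i_j}=1/(1-\varepsilon)$ and $D_j=\{x:i_j\in A_x\}$. The resulting $L$ is uniform in $\mathcal L_m$ and independent of $\xi$. Moreover $EX=z^m$, and $X=0$ implies $\eta\ge z$.

Call $\omega$ regular if

- $|\mathcal X|\le e^{2T}$;
- every $|A_x|/m$ is within $\varepsilon^2$ of $\varepsilon$;
- the density of every $A_x\cap A_y$, including the case $x=y$, in every group is within $\varepsilon^2$ of $|A_x\cap A_y|/m$.

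By Markov's and Hoeffding's inequalities (the latter also holds for sampling without replacement [6]), $\omega$ is irregular with probability at most

$$z^m\rho\,(e^{-2T}+2e^{-2T^5})+2k\,e^{4T-2T^2}\le\delta.$$

For regular $\omega$ we have $|\varepsilon_j(x)-\varepsilon|\le2\varepsilon^2$, and the probabilities $P\{x,y\in D_j\mid\omega\}$ for different $j$ differ by at most $2\varepsilon^2$. This gives (4).

For irregular $\omega$ replace $\mathcal X$ by the empty set. This does not increase $EX$, and it increases $P\{X=0\}$ by at most $\delta$. By Theorem 2, the left side of (3) is at least $\exp(-z^m)-(J^C+1)\delta$. Any $c<1/(13a)$ is therefore suitable. □

## 4. Auxiliary counts

Assume that $\mu>0$ and that $J$ is large. The symbol $O^*(t)$ denotes a quantity of modulus at most $J^Ct$, where **$C$ is absolute and does not depend on $a$**. The exponent $a$ is fixed at the very end. Put

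$$r=2JT^2,\qquad v=\lceil J(2\mu+1)\rceil=O(J\ln J).$$

Averaging over a random subset of $\{1,\dots,k\}$ is denoted by av. In $\mathrm{av}_R$ the subset is uniform of size $r$.

For $A\subset\{1,\dots,k\}$ let $E_A$ be the conditional expectation given $\omega$ and the cuts $D_j$, $j\notin A$. Then $E_AE_{A'}=E_{A\cup A'}$. Let $\chi_x$ be the indicator that $x$ belongs to no cut. We have

$$E_A\chi_x=\sigma_x(A)\,\mathbf 1\{x\notin D_j\text{ for all }j\notin A\},\qquad \sigma_x(A)=\prod_{j\in A}(1-\varepsilon_j(x)),$$

and $\sigma_x(A)\le\delta$ if $|A|\ge r$. Put $Z=\mathrm{av}_RE_RX$.

We attach *particles* to the points. Each $x$ has one *original* $(x,\emptyset)$. For each $R$ of size $r$ it also has a Poisson number of *copies* $(x,R)$, with mean $J\sigma_x(R)/\binom kr$. Given $\omega$, these numbers are independent of each other and of the cuts. A particle $(x,R)$ is *alive* if $x\notin D_j$ for all $j\notin R$.

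For $0\le s\le1$ and $0\le\lambda\le J$, keep each original with probability $s$ and each copy with probability $\lambda/J$, independently. Let $W_{s,\lambda}$ be the number of particles that are kept and alive. Given $\omega$ and the cuts, it is the sum of a binomial $(X,s)$ variable and an independent Poisson variable with mean $\lambda Z$. In particular, $W_{1,0}=X$.

Let $\overline W=W_{1,J-1}$, and let $\Pi$ be a Poisson variable with the same mean $J\mu$. Note that

$$E\,2^{\Pi-v}=e^{J\mu}2^{-v}\le\delta.\tag{5}$$

Let $h(t)=t^2$ for $|t|\le1$ and $h(t)=2|t|-1$ otherwise. This function is convex, and $h(t)\le\min(t^2,2|t|)$. For $b\ge1$,

$$h(bt)\le b^2h(t),\qquad h(t+u)\le2h(t)+2h(u),\qquad |tu|\le b\,(h(t)+h(u))\ \text{ if }|u|\le b.\tag{6}$$

The distance from the Poisson law will be measured by $\Delta=\Delta_1+\Delta_2+\delta$, where

$$\Delta_1=Eh(Z-\mu),\qquad \Delta_2=\max_{1\le i\le v}\big|E(\overline W-i)_+-E(\Pi-i)_+\big|.$$

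**Lemma 3.** (i) *We have $E(\overline W-v)_+\le\Delta$. If $|g(i)|\le1+i$, then $Eg(\overline W)=Eg(\Pi)+O^*(\Delta)$.*

(ii) *Let $A$ be an independent random set with a permutation-invariant law and $|A|\ge2r$. Then every $W=W_{s,\lambda}$ satisfies $\mathrm{av}_A\,Eh(E_AW-EW)=O^*(\Delta)$.*

**Proof.** (i) The first claim follows from (5). The probability $P\{\overline W=i\}$ is the second difference of $E(\overline W-i)_+$ with respect to $i$. Hence for $i<v$ it differs from $P\{\Pi=i\}$ by at most $4\Delta_2$. Since the means agree, (5) gives $E[1+\overline W;\ \overline W\ge v]=O^*(\Delta)$. The second claim follows.

(ii) Put $f=\min(X,v)-\mu$. As $X\le\overline W$, we have $E|X-\mu-f|\le\Delta$. The quantity $E(E_Af)^2$ decreases as $A$ grows. The union of two independent uniform $r$-sets $R,R'$ can be coupled so as to lie inside $A$. Therefore

$$\mathrm{av}_AE(E_Af)^2\le\mathrm{av}_{R,R'}E(E_{R\cup R'}f)^2=E(\mathrm{av}_RE_Rf)^2\le v\,Eh(\mathrm{av}_RE_Rf)\le v(2\Delta_1+4\Delta).$$

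By (6) this proves the claim for $W=X$. The general case follows from (6), convexity and the identity $E_AW=sE_AX+\lambda\,\mathrm{av}_RE_{A\cup R}X$. □

## 5. A tagged point

Fix $W=W_{s,\lambda}$, and let $W^x$ be the same count without the particles of $x$. Let $|G|\le4v$, and let $Y$ be a function of $\omega$ and the cuts with $|Y|\le1$. Put

$$\Psi(A)=E\sum_x(E_A\chi_x)\,Y\,G(W^x),\qquad \widetilde\Psi(A)=s\Psi(A)+\lambda\,\mathrm{av}_R\Psi(A\cup R).$$

A point has a copy with probability at most $J\delta$, and $E_A\chi_x\le\delta$ for $|A|\ge r$. Hence for $|A|\ge r$

$$\Psi(A)=E[Y(E_AX)G(W)]+O^*(\delta),\qquad \widetilde\Psi(A)=E[Y(E_AW)G(W)]+O^*(\delta).\tag{7}$$

A Poisson variable $U$ satisfies $E[Ug(U-1)]=EU\cdot Eg(U)$. Applying this to the copies, and treating the originals one at a time, we also obtain

$$\widetilde\Psi(\emptyset)=E[Y\,W\,G(W-1)]+O^*(\delta).\tag{8}$$

We now represent all values $\Psi(A)$ on one space. Given $\omega$ and $x$, take the following independent objects, together with the particles and their selection:

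- sets $D_j^0$ with the law of $D_j$ conditioned on $x\notin D_j$;
- sets $D_j^1$ with the law of $D_j$ conditioned on $x\in D_j$;
- a set $Q$ that contains each $j$ independently with probability $\varepsilon_j(x)$.

In the *state* $A$ the $j$th cut is $D_j^1$ if $j\in Q\cap A$, and $D_j^0$ otherwise. Thus it has its original law for $j\in A$ and is conditioned to miss $x$ for $j\notin A$.

Multiply this probability measure by $E(\chi_x\mid\omega)$, sum over $x$ and average over $\omega$. We obtain a measure $\nu$ of total mass $\mu$, and $\Psi(A)$ is the $\nu$-integral of $YG(W^x)$ evaluated in the state $A$. By (4), the probability $\beta_j$ that a given $y$ belongs to $D_j^0$ is at most $3\varepsilon$.

Let $\mathcal G$ be the σ-field generated by $\omega$, $x$, $Q$, the particles (but not their selection) and the sets $D_j^0$, $j\notin Q$. Let $S$ be the set of particles $(y,R)$ with $y\ne x$ and $y\notin D_j^0$ for all $j\notin Q\cup R$. In any state, only particles of $S$ can contribute to $W^x$. Define three disjoint events in $\mathcal G$:

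- $B_0$: either $|Q|\notin[T/4,4T]$, or $|Q\cap R|>T/8$ for some particle $(y,R)$;
- $B_1$: $B_0$ fails and $|S|>4v$;
- $B_2$: $B_0$ and $B_1$ fail, and $S$ contains a *close* particle, that is, one with $\alpha(x,y)\ge J^4/T$.

Let $B$ be their union. It does not depend on $s$, $\lambda$, $Y$ or $G$. Let $\Psi_0(A)$ be the part of $\Psi(A)$ that comes from the complement of $B$.

The mean of $|Q|$ lies in $[T/2,2T]$. If $|Q|\le4T$, the expected number of copies with $|Q\cap R|>T/8$ is at most $Je^{2T}2^{4T}(r/k)^{T/8}\le\delta$, because $r/k=2J/T$. Together with Chernoff's bound this gives

$$\nu(B_0)=O^*(\delta).\tag{9}$$

**Lemma 4.** *For polynomials $p$ of degree at most $J$,*

$$\max_{[0,J^3]}|p'|\le\frac4J\max_{i=1,\dots,J^3}|p(i)|.$$

*There are numbers $b_1,\dots,b_{J^3}$ with $\sum|b_i|\le2$ such that $p(0)=\sum b_ip(i)$ for all these polynomials. In particular, $\sum b_i=1$.*

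**Proof.** On $[0,J^3]$ Markov's inequality reads $\max|p'|\le(2/J)\max|p|$. Every point is within distance $1$ of a node, so $\max|p|\le2\max_i|p(i)|$ for $J\ge4$. This proves the first claim. The second follows from the Hahn–Banach theorem. □

We shall use the following fact. If a function of $A\subset K$ depends on the membership of at most $J$ indices, its average over the $l$-subsets of $K$ is a polynomial in $l$ of degree at most $J$. Indeed, such a function is a linear combination of indicators $\mathbf 1\{U\subset A\}$ with $|U|\le J$, and their averages are $\binom l{|U|}/\binom{|K|}{|U|}$.

**Lemma 5.** *Let $|K|\le k/J^6$, let $R$ be fixed, and assume that $Y$ does not depend on the cuts $D_j$, $j\in K$. Then there is a polynomial $p$ of degree at most $J$ such that*

$$\mathrm{av}_{A\subset K,\,|A|=l}\,\Psi_0(A\cup R)=p(l)+O^*(\delta),\qquad 0\le l\le|K|.$$

**Proof.** Call $j\in Q\cap K$ active if $D_j^0\cup D_j^1$ contains the point of some particle of $S$. Given $\mathcal G$, the indices are active independently. Outside $B$, by (4), each is active with probability at most

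$$4v(7\varepsilon+4J^4/T)\le J^6/T.$$

By Chernoff's bound, $|Q\cap K|\le4T/J^6$ outside a set of measure $O^*(\delta)$. When this holds, the probability of more than $J$ active indices is at most $4^J/J!\le\delta$.

In the state $A\cup R$, the value $Y$ does not depend on $A$, and $W^x$ depends only on the active indices in $A$. It remains to apply the preceding fact and integrate. □

## 6. Close pairs

**Lemma 6.** $\nu(B)=O^*(\Delta)$.

**Proof.** Take $W=\overline W$, $Y=1$ and $G(i)=\min(i,4v)$.

First, consider $B_1$. Given $\mathcal G$, a particle of $S$ is discarded or dead in the state $\emptyset$ with probability at most $1/J+12\varepsilon T\le1/4$. Hence $W^x>2v$ in this state with probability at least $1/2$. So

$$\nu(B_1)\le2E[X;\ \overline W>2v]\le4E(\overline W-v)_+\le4\Delta.\tag{10}$$

Second, define an operator on set functions by

$$\mathcal CF(A)=\sum_ib_i\ \mathrm{av}_{|A'|=ik/J^3}F(A\cup A'),$$

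and put $\Theta=(1-\mathcal C)^2\widetilde\Psi(\emptyset)$. By (8) and Lemma 3(i),

$$\widetilde\Psi(\emptyset)=(J\mu)^2+O^*(\Delta).$$

Every other term of $\Theta$ is a multiple of $\mathrm{av}_A\widetilde\Psi(A)$ with $A$ as in Lemma 3(ii). By (7),

$$\widetilde\Psi(A)=J\mu\,EG(W)+E\big[(E_AW-J\mu)(E_AG(W)-J\mu)\big]+O^*(\delta).$$

Here $E|W-G(W)|\le\Delta$, and the second factor in brackets is bounded by $4v$. So (6) and Lemma 3(ii) give $\mathrm{av}_A\widetilde\Psi(A)=(J\mu)^2+O^*(\Delta)$. The coefficients of $(1-\mathcal C)^2$ have sum $0$, and their moduli have sum at most $9$. Thus

$$\Theta=O^*(\Delta).\tag{11}$$

Third, we estimate $\Theta$ from below. Outside $B_0\cup B_1$ we have $G(W^x)=W^x$ in all states, so the particles can be treated separately. For $(y,R')\in S$ let $F(A)$ be the conditional probability, given $\mathcal G$, that it is kept and alive in the state $A$. Its contribution to $\Theta$ is

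$$(1-\mathcal C)^2F(\emptyset)+(J-1)\,\mathrm{av}_R(1-\mathcal C)^2F(R).\tag{12}$$

Suppose that $\alpha(x,y)<3\varepsilon$. Then $\alpha_j+\beta_j\le19\varepsilon$. Except with probability $(76\varepsilon T)^J\le\delta$, the point $y$ lies in $D_j^0\cup D_j^1$ for at most $J$ indices $j\in Q$. By Lemma 4, the operator $1-\mathcal C$ annihilates functions of at most $J$ indices. So (12) is $O^*(\delta)$.

Suppose now that $\alpha(x,y)\ge3\varepsilon$. Write $1-\alpha_j=(1-\beta_j)(1-t_j)$. Then $0\le\alpha(x,y)-3\varepsilon\le t_j\le1$. Let $U$ contain each $j\in Q\setminus R'$ independently with probability $t_j$. We have

$$F(A)=F(\emptyset)\,P\{U\cap A=\emptyset\},\qquad F(\emptyset)\ge3/4.$$

For fixed $U$, the function $\mathbf 1\{U\cap A=\emptyset\}$ is an eigenfunction of $\mathcal C$. Its eigenvalue $e(U)$ is real, and $|e(U)|\le2(1-J^{-3})^{|U|}$. Since $(1-e(U))^2\ge0$, both terms of (12) are nonnegative.

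If the particle is close, then $t_j\ge J^4/(2T)$ and $|Q\setminus R'|\ge T/8$. Hence $E|e(U)|\le2e^{-J/16}$, and (12) is at least $1/2$.

Altogether,

$$\Theta\ge\tfrac12\nu(B_2)-O^*(\nu(B_0)+\nu(B_1)+\delta).$$

The lemma follows from (9)–(11). □

## 7. Convex functions of the counts

The essential feature of the next estimate is the factor $1/T$ in front of $\Delta$.

**Lemma 7.** *Let $\gamma$ be a convex function on the nonnegative integers, linear for $i\ge v$, with $|\gamma(i+1)-\gamma(i)|\le1$. Then for $\lambda_0\in\{1,J\}$ and $0\le s\le1$,*

$$E\gamma(W_{1,\lambda_0-1})\ge E\gamma(W_{s,\lambda_0-s})-O^*(\Delta/T+\delta).$$

**Proof.** Put $W=W_{s,\lambda_0-s}$, $Y=1$, $G(i)=\gamma(i+1)-\gamma(i)$ and $\Phi(l)=\mathrm{av}_{|A|=l}\Psi(A)$. Differentiating the binomial and Poisson probabilities, and neglecting the copies of the tagged point as in Section 5, we get

$$\frac d{ds}E\gamma(W)=\Phi(0)-\Phi(r)+O^*(\delta).$$

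It suffices to show that $\Phi(0)-\Phi(r)\ge-O^*(\Delta/T+\delta)$.

First, we prove that

$$\Phi(l)=\mu EG(W)+O^*(\Delta)\qquad\text{for } l=ik/J^9,\quad 1\le i\le J^3.\tag{13}$$

Let $\bar g$ be the expectation of $G$ under the Poisson law with mean $EW$. There is a function $\varphi$ with $|\varphi|\le2$ that solves Stein's equation [1, Lemma 1.1.1]

$$G(u)-\bar g=EW\cdot\varphi(u)-u\,\varphi(u-1),\qquad u=0,1,\dots$$

For $|K|=l$ let $Y_K$ be $E_KX-\mu$ truncated to $[-1,1]$. The truncation changes it by at most $h(E_KX-\mu)$. By (7) and Lemma 3(ii),

$$\Phi(l)-\mu EG(W)=\mathrm{av}_KE\big[Y_K\,(EW\cdot\varphi(W)-W\varphi(W-1))\big]+O^*(\Delta).$$

Form $\widetilde\Psi$ with $Y_K$ and $\varphi$ in place of $Y$ and $G$. By Lemmas 5 and 6, its average over the subsets of $K$ of a given size is, up to $O^*(\Delta)$, a polynomial in that size of degree at most $J$. Lemma 4, (7) and (8) now give

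$$E[Y_KW\varphi(W-1)]=\sum_jb_j\ \mathrm{av}_{A\subset K,\,|A|=jl/J^3}\,E[Y_K(E_AW)\varphi(W)]+O^*(\Delta).$$

Here $|A|\ge k/J^{12}\ge2r$, and $A$ is uniform after averaging over $K$. Since $\sum b_j=1$, the left side of (13) differs from $\mu EG(W)$ by a bounded combination of terms

$$\mathrm{av}_{K,A}\,E\big[Y_K\,(EW-E_AW)\,\varphi(W)\big]$$

and by $O^*(\Delta)$. Each of these terms is $O^*(\Delta)$ by (6) and Lemma 3(ii). This proves (13).

Second, write $\Phi=\Phi_0+\Phi_B$, where $\Phi_B$ is the contribution of $B$. Average Lemma 5 over all $K$ of size $k/J^6$. We get $\Phi_0(l)=p(l)+O^*(\delta)$ for $0\le l\le k/J^6$, where $\deg p\le J$. By (13) and Lemma 6, $p$ is within $O^*(\Delta)$ of a constant at the nodes $ik/J^9$. Hence Lemma 4 gives

$$|\Phi_0(0)-\Phi_0(r)|\le\frac{r}{k}\,O^*(\Delta)+O^*(\delta)=O^*(\Delta/T+\delta).$$

Third, consider $B_1\cup B_2$. Condition on $\mathcal G$ and on the selection, and let $u$ be the number of kept particles in $S$. The function $G$ is nondecreasing and is constant for $i\ge v$. So $G(W^x)$ can be smaller in the state $\emptyset$ than in another state only if $W^x<\min(u,v)$ in the state $\emptyset$.

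Each particle of $S$ is dead in that state with probability at most $12\varepsilon T=12/T$. If $u\le2v$, the event in question has probability at most $24v/T$. If $u>2v$, it requires more than half of the $u$ particles to be dead, and its probability is at most $24/T$. By (9) and Lemma 6,

$$\Phi_B(0)-\Phi_B(r)\ge-O^*(\Delta/T+\delta).$$

Adding the last two estimates completes the proof. □

**Proof of Theorem 2.** Write $\theta=\Delta/T+\delta$ and $\kappa=J^{-6}$. Apply Lemma 7 with $\gamma(i)=\mathbf 1\{i=0\}$ and $\lambda_0=1$:

$$P\{X=0\}\ge E\big[(1-s)^Xe^{-(1-s)Z}\big]-O^*(\theta).\tag{14}$$

Take $s=0$. Since $e^{-t}-1+t\ge h(t)/6$, $EZ=\mu$ and $e^{-\mu}\ge1/J$, we get

$$P\{X=0\}\ge e^{-\mu}+\kappa\Delta_1-O^*(\theta).\tag{15}$$

Now take $s=1/J$. The expectation in (14) then equals $E(1-1/J)^{\overline W}$. Let $\gamma_0(u)=(1-1/J)^u$ for $u\le v+1$, and continue $\gamma_0$ linearly. Then $\gamma_0(u)\le(1-1/J)^u$ for all $u$. By (5), $E\gamma_0(\Pi)\ge e^{-\mu}-\delta$.

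The second differences of $\gamma_0$ at $1,\dots,v$ are at least $J^{-2}4^{-2\mu-2}\ge\kappa$. Therefore all the functions

$$\gamma(u)=\gamma_0(u)\pm\kappa(u-i)_+,\qquad 1\le i\le v,$$

satisfy the assumptions of Lemma 7. The Poisson expectation of a convex function is convex in the mean. So Lemma 7 with $\lambda_0=J$, $s=0$, followed by Jensen's inequality, gives

$$E\gamma(\overline W)\ge E\gamma(W_{0,J})-O^*(\theta)\ge E\gamma(\Pi)-O^*(\theta).$$

Choosing the best $i$ and sign, and using (14), we obtain

$$P\{X=0\}\ge e^{-\mu}+\kappa\Delta_2-O^*(\theta).\tag{16}$$

The average of (15) and (16) is

$$P\{X=0\}-e^{-\mu}\ge\Big(\tfrac12J^{-6}-J^{C-a}\Big)(\Delta_1+\Delta_2)-2J^C\delta,$$

with $C$ independent of $a$. For $a\ge\max(14,\,C+7)$ the first term on the right is nonnegative. □

## 8. Shifted algebraic nets

The correction in (3) cannot be omitted. The following example combines algebraic lattices [4] with random shifts [3]. It uses Martinet's theorem [7]: there is a constant $C_0\ge1$ such that for each $d=4,8,16,\dots$ some totally real field of degree $d$ has discriminant at most $C_0^d$. These fields were applied to dispersion in [12].

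**Theorem 8.** *Let $m\ge2$ and $q=\lceil(16C_0)^m\rceil$. There are random nets, not depending on the constants, such that for all fixed $L_1,\dots,L_m>0$ and $0<z\le2$*

$$\lim_{N\to\infty}P\{\eta\ge z\}=\Big(1-\frac{z^m}q\Big)^q\le\exp(-z^m)\Big(1-\frac{z^{2m}}{4q}\Big).$$

**Proof.** Take such a field of degree $d$ with $m\le d\le2m$. Its integers form a lattice in $\mathbb R^d$ of determinant at most $C_0^m$. The product of the coordinates of a nonzero lattice vector has modulus at least $1$.

Put $p=\lfloor N/q\rfloor$. By averaging over translations, some cube of volume $pC_0^m$ contains $p$ lattice points. Map this cube onto $[0,\frac12]^d$ and retain the first $m$ coordinates. We obtain $p$ points such that any two of them satisfy

$$\prod_{j\le m}\|x_j-y_j\|=\prod_{j\le m}|x_j-y_j|\ge\frac1{p\,(4C_0)^m}>\frac{2^m}{N}.$$

Let the net consist of $q$ independent uniform shifts of this set modulo $1$, together with $N-pq$ independent uniform points.

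A box $\mathcal B\subset I^m$ of volume at most $2^m/N$ contains at most one point of each shifted set. Hence it is empty with probability

$$(1-p|\mathcal B|)^q(1-|\mathcal B|)^{N-pq}.$$

The box that defines the event $\eta\ge z$ has volume $z^m/N$, except for a set of $\xi$ whose measure tends to zero. This gives the limit.

The inequality follows from $\ln(1-t)\le-t-t^2/2$, from $z^{2m}\le q$, and from $e^{-t}\le1-t/2$ for $0\le t\le1$. □

## 9. The best possible advantage

For $V>0$ define the guaranteed advantage over the law (2) by

$$a_m(V)=e^{-V}-\inf\ \sup_{L_1,\dots,L_m>0}\ \limsup_{N\to\infty}P\{\eta^m\ge V\},$$

where the infimum is over all sequences of nets, fixed or random.

**Corollary 9.** *There are absolute constants $c,C>0$ such that for each fixed $V>0$ and all sufficiently large $m$*

$$\exp(-Cm)\le a_m(V)\le\exp(-m^c).$$

**Proof.** The lower bound follows from Theorem 8. For the upper bound, note that $\mathcal L_m$ is finite and does not depend on $N$. So one of its members satisfies $P\{\eta^m\ge V\}\ge e^{-V}-\exp(-m^c)$ for infinitely many $N$. □

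For given constants and a given absolute error, $z^m$ is proportional to $N$. Thus, at a fixed confidence level and for large $m$, no net can guarantee to save more than a fraction $O(\exp(-m^c))$ of the points that random search requires in the limit (2).

**Remark.** The constant $c$ obtained here is small and $m_0$ is large, so Theorem 1 says nothing about the experiments with $m\le8$ in [11]. The theorem also omits the tail $z^m>c\ln m$, whose Weibull probability is $m^{-c}$. For the mean error, integration of (3) therefore gives only

$$\max_{L\in\mathcal L_m}E\eta\ge\Gamma(1+1/m)-O(m^{-1-c}).$$

Whether $a_m(V)$ is exponentially small in $m$ remains open.
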